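\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\bx}{\mathbf x}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title[A pathwise proof of spectral alignment]{A pathwise proof of spectral alignment for stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ben Arous, Gheissari, Huang and Jagannath proved that when a high-dimensional Gaussian mixture is classified by online stochastic gradient descent (SGD), the iterates align with the outlier eigenspaces of the empirical Hessian and gradient matrices. We give a short, elementary proof that uses neither a scaling limit of the dynamics nor the population matrices. The iterates and the matrices are sums over samples with bounded weights, and a single bound on the norm of the noise matrix controls all such sums. The proof also covers sub-Gaussian noise, exponentially long runs, and matrices built from linearly many training samples. For the two-layer XOR problem, we show that the analogous statement fails on fixed time horizons from an isotropic start, and we prove it under an arbitrarily small fixed tilt of the initialization.
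\end{abstract}

\maketitle

\section{Introduction}

The Hessian of a trained classifier usually has a few large eigenvalues and a bulk of small ones \cite{SBL,Papyan}. Gur-Ari, Roberts and Dyer \cite{GRD} observed that training takes place mostly in the span of the leading eigenvectors, and they analyzed the effect for a mixture of two point masses. Ben Arous, Gheissari, Huang and Jagannath \cite{BGHJ} established it in high dimensions. Their main theorem \cite[Theorem 2.3]{BGHJ} concerns logistic regression on a mixture of $k$ Gaussians in $\R^d$ with covariance $I_d/\lambda$. It says that, after a burn-in, each of the $k$ classifiers produced by SGD lies close to the top $k$-dimensional eigenspace of its block of the empirical Hessian. The same holds for the second moment matrix of the gradient, called the G-matrix.

The proof in \cite{BGHJ} has three parts. The population matrices are expanded in $1/\lambda$ by Gaussian integration by parts. The limit theorem of \cite{BGJ22} is applied to obtain an ODE for summary statistics of the SGD, and this ODE is compared with its $\lambda=\infty$ version, whose long-time behavior is then studied. Finally, the empirical matrices are shown to concentrate around the population ones along the trajectory.

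We know of no other proof. Later work has refined the asymptotic description, with exact limiting spectra in \cite{BGHJ25}, limiting dynamics for anisotropic classes in \cite{CS}, and universality of the limiting dynamics in \cite{GJ}. Closer to our approach is the non-asymptotic analysis of Mousavi-Hosseini et al.\ \cite{MPGME}. They use Stein's lemma to show that SGD with weight decay approaches the span of the teacher directions in multi-index models.

\subsection{Our contributions}
We show that alignment can be proved without knowing where the SGD goes within the span of the means, or what the matrices converge to.
\begin{enumerate}
\item We prove \cite[Theorem 2.3]{BGHJ} from scratch in about two pages. None of the three parts above is needed. The tools are a net argument, the Azuma--Hoeffding inequality and the min-max principle.
\item The same proof gives an explicit burn-in time and allows any positive ratio of test samples to dimension. It applies to matrices built from order $d$ training samples, which removes the logarithmic factor asked about in \cite[Remark 2.8]{BGHJ}. It also applies to sub-Gaussian noise, a question raised in \cite[Remark 2.9]{BGHJ}.
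\item In a separate section we apply the method to the two-layer analogue \cite[Theorem 2.6]{BGHJ}. That statement needs a correction, because a symmetry keeps the SGD from finding the means in bounded time. We prove this, and we prove a corrected statement.
\end{enumerate}
We do not revisit the finer description of individual eigenvectors for orthonormal means in \cite[Theorem 2.5]{BGHJ}.

\section{Main results}

Let $L(\bx;y,Y)$ be the loss of a parameter $\bx$ on a sample with label $y$ and features $Y\in\R^d$. Given $M$ i.i.d.\ training samples, online SGD with step size $\delta$ and regularizer $\beta>0$ is\footnote{The factor $\delta$ in front of $\beta$ is missing from display (2.1) of \cite{BGHJ}. The recursion \eqref{eq:sgd} is the one analyzed in Section 5 there.}
\begin{equation}\label{eq:sgd}
\bx_\ell=q\,\bx_{\ell-1}-\delta\nabla L(\bx_{\ell-1};y_\ell,Y_\ell),\qquad q=1-\delta\beta,\qquad \ell\le M.
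\end{equation}
The empirical Hessian $\widehat H(\bx)$ and G-matrix $\widehat G(\bx)$ are the averages of $\nabla^2L$ and $(\nabla L)^{\otimes2}$ over an independent test set of $\widetilde M$ samples. Subscripts denote their blocks. For a positive semidefinite matrix $A$, let $E_k(A)$ be the span of $k$ leading orthonormal eigenvectors, with ties broken arbitrarily. We write $P_B$ for the orthogonal projection onto a subspace $B$, and keep the terminology of \cite{BGHJ}.

\begin{defn}
A vector $v\neq0$ \emph{lives in} $B$ up to error $\varepsilon$ if $\rho(v,B):=\|P_Bv\|/\|v\|\ge1-\varepsilon$. A matrix $A$ \emph{lives in} $B$ up to error $\varepsilon$ if the image of $A-D$ lies in $B$ for some $D$ with $\|D\|\le\varepsilon\|A\|$.
\end{defn}

The error for vectors is quadratic in the distance to the subspace:
\begin{equation}\label{eq:pyth}
1-\rho(v,B)\le1-\rho(v,B)^2=\dist(v,B)^2/\|v\|^2.
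\end{equation}

\subsection{Linearly separable mixtures}

\subsubsection{Data model}
Fix $k\ge2$ and positive probabilities $p_1,\dots,p_k$ with sum one. Let $\mu_1,\dots,\mu_k\in\R^d$ be linearly independent unit vectors whose Gram matrix does not depend on $d$, and let $S$ be their span. A sample has label $y=a$ with probability $p_a$, and features $Y=\mu_y+Z$, where $Z\sim\cN(0,I_d/\lambda)$ is independent of $y$. The parameter $\bx$ is a $k\times d$ matrix with rows $x^1,\dots,x^k$, and the loss is the cross-entropy
\[
L(\bx;y,Y)=-\log\pi_y(\bx Y),\qquad \pi_a(z)=e^{z_a}\Big/\sum_{b\in[k]}e^{z_b}.
\]
Each row is initialized from $\cN(0,I_d/d)$.

\subsubsection{Results and discussion}

\begin{thm}\label{thm:main}
Fix $\beta,\alpha_0,c_\delta>0$. There are constants $\lambda_0,T_*,C,c>0$ such that the following holds whenever $\lambda\ge\lambda_0$, $\delta\le c_\delta/d$, $\widetilde M\ge\alpha_0d$ and $T_f\ge T_*$. With probability at least $1-CT_fe^{-cd}$, for every $a\in[k]$ and every step $\ell\le M$ in $[T_*\delta^{-1},T_f\delta^{-1}]$,
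\[
x^a_\ell\ \text{ lives in }\ E_k(\widehat H_{aa}(\bx_\ell))\ \text{ and in }\ E_k(\widehat G_{aa}(\bx_\ell))
\]
up to error $C(e^{-2\beta\delta\ell}+\lambda^{-1})$. The same is true if $\widehat H$ and $\widehat G$ are built from the training set.
\end{thm}

Put $T_0(\varepsilon)=\max\{T_*,(2\beta)^{-1}\log(1/\varepsilon)\}$. For any fixed $T_f$, the error is then $O(\varepsilon+\lambda^{-1})$ throughout $[T_0\delta^{-1},T_f\delta^{-1}]$, with probability $1-o_d(1)$. This is \cite[Theorem 2.3]{BGHJ}.

In \cite{BGHJ} that theorem is deduced from a statement about the span of the means. We do not need the latter, but it follows from the same estimates.

\begin{thm}\label{thm:span}
In the setting of Theorem \ref{thm:main}, with the same probability bound and for the same $\ell$:
\begin{enumerate}
\item each $x_\ell^a$ lives in $S$ up to error $C(e^{-2\beta\delta\ell}+\lambda^{-1})$;
\item all blocks $\widehat H_{ab}(\bx_\ell)$ and $\widehat G_{ab}(\bx_\ell)$ live in $S$ up to error $C\big(\lambda^{-1}+(d/(\lambda\widetilde M))^{1/2}\big)$.
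\end{enumerate}
\end{thm}

The error in (2) is $O(\varepsilon+\lambda^{-1})$, as in \cite[Theorem 2.4]{BGHJ}, once $\widetilde M\ge d/\varepsilon$. The proof there uses $\widetilde M\gtrsim d/\varepsilon^2$, although the statement does not record this. Some such condition is necessary; see Remark \ref{rem:sharp}.

\subsection{XOR mixtures and two-layer networks}

\subsubsection{Data model}
Let $\mu,\nu\in\R^d$ be orthonormal. Now $Y=\vartheta+Z$, with $\vartheta$ uniform on $\{\pm\mu,\pm\nu\}$ and $Z$ as before. The label is $y=1$ if $\vartheta=\pm\mu$, and $y=0$ otherwise. The parameter is $\bx=(W,v)\in\R^{K\times d}\times\R^K$ for a fixed $K\ge4$, and
\[
L=-yf+\log(1+e^f),\qquad f=v\cdot g(WY),
\]
where $g(s)=\max\{s,0\}$ acts entrywise.

In \cite[Proposition 5.2]{BGHJ} the initial second layer $v(0)$ is standard Gaussian. We condition on it, so that it is a fixed vector with nonzero entries. The rows of $W$ start from
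\[
W_i(0)=\kappa(\pm\mu\pm\nu)+\Gamma_i,\qquad\Gamma_i\sim\cN(0,I_d/d),\qquad 0\le\kappa\le\tfrac12\min_i|v_i(0)|,
\]
with $\kappa$ fixed and arbitrary signs for each row. We assume $\widetilde M\ge\alpha_0d$, $\delta\le c_\delta/d$ and, as in the union bounds of \cite[Section 7]{BGHJ}, $\log(1/\delta)=o(d)$.

\subsubsection{Results and discussion}
Theorem 2.6 of \cite{BGHJ} asserts alignment in both layers for $\kappa=0$ and $\beta<1/8$. Its error is $O(\varepsilon+\lambda^{-1/2})$ on $[T_0(\varepsilon)\delta^{-1},T_f\delta^{-1}]$, and the implied constant may depend on $v(0)$ and $T_f$. If the factor multiplying $\varepsilon$ is allowed to depend on $T_f$, the assertion holds trivially: take $T_0=1/\varepsilon$ and the constant $T_f$. So we read the error as $C\varepsilon+C_{T_f}\lambda^{-1/2}$, with $T_0$ independent of $\lambda$. In this form the statement is false for $\kappa=0$ and true for $\kappa>0$.

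\begin{thm}\label{thm:xor}
Fix $\beta>0$ and $v(0)$. There is a constant $C$ such that for every $T\ge2$ and $\kappa$ as above, and every fixed $\lambda\ge\lambda_1(T,\kappa)$, the following hold with probability $1-o_d(1)$, provided $M\ge T\delta^{-1}$.
\begin{enumerate}
\item If $\kappa>0$, then at every step $\ell\in[2\delta^{-1},T\delta^{-1}]$, each $W_i$ lives in $E_2(\widehat H_{W_iW_i})$ and $E_2(\widehat G_{W_iW_i})$, and $v$ lives in $E_4(\widehat H_{vv})$ and $E_4(\widehat G_{vv})$, up to error $C(\ell\delta)^{-2}$.
\item If $\kappa=0$, then at step $\lfloor T\delta^{-1}\rfloor$, both $\rho(W_i,E_2(\widehat H_{W_iW_i}))$ and $\rho(W_i,E_2(\widehat G_{W_iW_i}))$ are at most $C\lambda^{-1/2}$ for every $i$.
\end{enumerate}
\end{thm}

Since errors never exceed one, item (1) gives the error $C\varepsilon+(\lambda_1/\lambda)^{1/2}$ for all $\lambda$, with $T_0=\max\{2,\varepsilon^{-1/2}\}$. The discrepancy in item (2) arises as follows. In \cite[Corollary 5.20 and Lemma 5.22]{BGHJ}, the $\lambda=\infty$ equation is started from overlaps $0^\pm$, where its drift is discontinuous, and is compared with the finite-$\lambda$ equation by Gronwall's inequality. At finite $\lambda$, however, zero overlap is preserved by symmetry. Our tilt $\kappa$ plays the role of $0^\pm$.

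\subsection{Outline and ideas of proof}
Unrolling \eqref{eq:sgd} writes $x_\ell^a$ as a discounted sum of training samples with coefficients in $[-1,1]$. A diagonal block of $\widehat H$ or $\widehat G$ is an average of the matrices $Y_j^{\otimes2}$ with coefficients in $[0,1]$. These coefficients depend on the data in a complicated way, but we can afford to treat them as arbitrary. Indeed, for $n\gtrsim d$ samples the noise matrix has norm $O(\sqrt{n/\lambda})$, so the noise contributes $O(\lambda^{-1/2})$ for every choice of coefficients. By \eqref{eq:pyth}, this is all that an error $O(\lambda^{-1})$ requires. It remains to check that the signal does not vanish, and this holds because a classifier of bounded norm is never fully confident on a typical sample.

Section \ref{sec:mat} treats the matrices, Section \ref{sec:sgd} treats the SGD, and Section \ref{sec:proofs} combines them. Section \ref{sec:xor} concerns only the two-layer model.

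The individual devices have precedents. Lemma \ref{lem:spec} is a weighted form of the fact that the means of a mixture lie near the top singular subspace of the data, due to Achlioptas and McSherry \cite{AM} and Kannan, Salmasian and Vempala \cite{KSV}. The discounted expansion of the iterates is standard in online kernel learning \cite{KSW}, and decompositions into signal and noise are used in, for example, \cite{CCBG}. Our lower bound on the signal uses the sign of the updates, as Novikoff's analysis of the perceptron does \cite{Nov}.

\begin{rem}
The proof of Theorem \ref{thm:main} uses only that $Z$ is independent of the label and that $\E e^{\lambda(u\cdot Z)^2/4}\le2$ for all unit vectors $u$, which implies $\E(u\cdot Z)^2\le4/\lambda$. The theorem therefore holds for any such noise, isotropic or not.
\end{rem}

\subsection{Global notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Constants $C,c>0$ may change from line to line. They depend on $\beta,\alpha_0,c_\delta$ and the fixed data of the model, but never on $d,\delta,\lambda,\kappa$, the sample sizes or the time horizon. Other dependencies appear as subscripts. Set
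\[
\alpha=\min\{\alpha_0,1/c_\delta\},\qquad \eta=\sqrt{32(1+1/\alpha)/\lambda}.
\]
We take $\lambda$ large enough that $\eta^2\le\frac14\min_ap_a$. We may also assume $\delta\le\min\{1,1/(2\beta)\}$, since our probability bounds are vacuous for bounded $d$. Then $e^{-2\beta\delta}\le q\le e^{-\beta\delta}$.

We use two standard tail bounds. If $I_1,\dots,I_n$ are adapted $\{0,1\}$-valued variables whose conditional means given the past are at least $p$, and $\Gamma\sim\cN(0,I_d/d)$, then
\begin{equation}\label{eq:tails}
\bP\Big(\sum_{j\le n}I_j<pn/2\Big)\le e^{-p^2n/8},\qquad \bP(\|\Gamma\|>2)\le e^{-d/2}.
\end{equation}
The first is the Azuma--Hoeffding inequality. The second is Markov's inequality for $e^{d\|\Gamma\|^2/4}$.

\section{Analysis of the empirical matrices}\label{sec:mat}

\subsection{Regular samples}
Call a family of $n$ samples \emph{regular} if each mixture component $a$ occurs in it at least $p_an/2$ times, and
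\begin{equation}\label{eq:reg}
\frac1n\sum_j(u\cdot Z_j)^2\le\eta^2\|u\|^2\qquad\text{for all }u\in\R^d.
\end{equation}

\begin{lem}\label{lem:reg}
A family of $n\ge\alpha d$ independent samples is regular with probability at least $1-Ce^{-cd}$.
\end{lem}

\begin{proof}
The counts follow from \eqref{eq:tails}. For \eqref{eq:reg} we use the usual net argument \cite[Chapter 4]{Ver}. For a unit vector $u$ we have $\E e^{\lambda(u\cdot Z)^2/4}\le2$, so
\[
\bP\Big(\sum_j(u\cdot Z_j)^2>8(n+d)/\lambda\Big)\le2^ne^{-2(n+d)}.
\]
The unit sphere has a $\frac12$-net with at most $5^d$ points, and the union of these events over the net has probability at most $e^{-n}$. The maximum of a seminorm on the sphere is at most twice its maximum on the net. Off that union, therefore, $\sum_j(u\cdot Z_j)^2\le32(n+d)/\lambda\le n\eta^2$ for every unit $u$.
\end{proof}

Call a sample \emph{quiet} for a matrix $\bx$ if $\|\bx Z\|\le\|\bx\|_F$. Summing \eqref{eq:reg} over the rows of $\bx$ shows that at most $\eta^2n$ samples of a regular family fail to be quiet. Hence, in a regular family,
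\begin{equation}\label{eq:quiet}
\text{for every $\bx$, each component $a$ has at least $p_an/4$ samples that are quiet for $\bx$.}
\end{equation}
If $\|\bx\|_F\le R$, then a quiet sample has $\|\bx Y\|\le2R$. Since $k\ge2$, it satisfies
\begin{equation}\label{eq:gamma}
\gamma_R\le\pi_a(\bx Y)\le1-\gamma_R\quad\text{for all }a,\qquad\text{where }\gamma_R=e^{-4R}/k.
\end{equation}

\subsection{The top eigenspace}
The following lemma is deterministic and assumes no spectral gap.

\begin{lem}\label{lem:spec}
Let $A=\frac1n\sum_{j\le n}w_j(s_j+z_j)^{\otimes2}$ with $w_j\in[0,1]$. Suppose that the $s_j$ span a space of dimension at most $k$, and that $\frac1n\sum_j(u\cdot z_j)^2\le\zeta^2$ for all unit $u$. If a vector $s$ satisfies $\frac1n\sum_{j:\,s_j=\pm s}w_j\ge\omega>0$, then
\[
\dist(s,E_k(A))\le2\zeta/\sqrt\omega.
\]
\end{lem}

\begin{proof}
A unit vector $u$ orthogonal to all the $s_j$ has $u\cdot Au\le\zeta^2$. By the min-max principle, all eigenvalues of $A$ after the $k$-th are at most $\zeta^2$. So $u\cdot Au\le\zeta^2$ also holds for every unit $u\perp E_k(A)$. For such $u$, the triangle inequality in weighted $\ell^2$ gives
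\[
\sqrt\omega\,|u\cdot s|\le\Big(\frac1n\sum_jw_j(u\cdot s_j)^2\Big)^{1/2}\le(u\cdot Au)^{1/2}+\zeta\le2\zeta.\qedhere
\]
\end{proof}

We have $\nabla_{x^a}L=-(\one_{y=a}-\pi_a(\bx Y))Y$. The $ab$ block of either matrix, built from $n$ samples, is therefore
\begin{equation}\label{eq:blocks}
\frac1n\sum_jw_jY_j^{\otimes2},\qquad w_j=\phi_{y_j}(\bx Y_j),\qquad
\phi_y=\begin{cases}\pi_a(\one_{a=b}-\pi_b)&\text{for }\widehat H_{ab},\\ (\one_{y=a}-\pi_a)(\one_{y=b}-\pi_b)&\text{for }\widehat G_{ab}.\end{cases}
\end{equation}

\begin{prop}\label{prop:mat}
Suppose that $\widehat H$ and $\widehat G$ are built from a regular family. For every $\bx$ with $\|\bx\|_F\le R$, all $a,b\in[k]$, and $A\in\{\widehat H_{aa}(\bx),\widehat G_{aa}(\bx)\}$, we have $\dist(\mu_b,E_k(A))\le C_R\,\eta$.
\end{prop}

\begin{proof}
In a diagonal block the weights lie in $[0,1]$, and by \eqref{eq:gamma} they are at least $\gamma_R^2$ on quiet samples. By \eqref{eq:quiet}, Lemma \ref{lem:spec} applies with $s_j=\mu_{y_j}$, $z_j=Z_j$, $\zeta=\eta$, $s=\mu_b$ and $\omega=\gamma_R^2p_b/4$.
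\end{proof}

\section{Analysis of the SGD trajectory}\label{sec:sgd}

Extend the training set to an infinite i.i.d.\ sequence, and cut it into consecutive \emph{windows} of $n=\lceil1/\delta\rceil$ samples. Note that $1\le n\delta\le2$ and $n\ge\alpha d$. Given $T_f\ge1$, we consider only the windows that meet $[1,T_f\delta^{-1}]$. There are at most $T_f+1$ of them.

\begin{lem}\label{lem:noise}
If these windows are regular, then for every $\ell\le T_f\delta^{-1}$ and all $t_1,\dots,t_\ell\in[-1,1]$,
\[
\Big\|\delta\sum_{j\le\ell}q^{\ell-j}t_jZ_j\Big\|\le C\eta.
\]
\end{lem}

\begin{proof}
Pairing with a unit vector and using Cauchy--Schwarz, we see that in a regular family
\begin{equation}\label{eq:dual}
\Big\|\frac1n\sum_jh_jZ_j\Big\|\le\eta\Big(\frac1n\sum_jh_j^2\Big)^{1/2}\qquad\text{for all real }(h_j).
\end{equation}
So the window containing $\ell$ contributes at most $n\delta\eta\le2\eta$. On the $m$-th window before it we have $q^{\ell-j}\le e^{-\beta(m-1)}$, so that window contributes at most $2\eta e^{-\beta(m-1)}$. Now sum over $m\ge1$.
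\end{proof}

\begin{prop}\label{prop:sgd}
There is a constant $R$ such that, with probability at least $1-CT_fe^{-cd}$, for all $\ell\le T_f\delta^{-1}$ and $a\in[k]$, we have $\|\bx_\ell\|_F\le R$ and can write
\[
x^a_\ell=\sum_b\theta_b\mu_b+z,\qquad\text{with}\qquad \sum_b|\theta_b|\le1/\beta,\qquad\|z\|\le2e^{-\beta\delta\ell}+C\eta,
\]
and with $\theta_a\ge c$ if $\ell\delta\ge2$.
\end{prop}

\begin{proof}
By Lemma \ref{lem:reg} and \eqref{eq:tails}, we may assume that all windows are regular and that $\|x_0^a\|\le2$ for all $a$. Put $r_j=\one_{y_j=a}-\pi_a(\bx_{j-1}Y_j)\in[-1,1]$. Unrolling \eqref{eq:sgd} gives
\[
x_\ell^a=\sum_b\underbrace{\Big(\delta\sum_{j\le\ell:\,y_j=b}q^{\ell-j}r_j\Big)}_{\theta_b}\mu_b+\underbrace{q^\ell x_0^a+\delta\sum_{j\le\ell}q^{\ell-j}r_jZ_j}_{z}.
\]
Here $\sum_b|\theta_b|\le\delta/(1-q)=1/\beta$, and Lemma \ref{lem:noise} bounds $z$. As $\eta\le1$, these bounds give $\|\bx_\ell\|_F\le R$ for a constant $R$.

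Every term of $\theta_a$ is positive, so it suffices to find enough large ones. Let $I_j$ indicate that $y_j=a$ and that sample $j$ is quiet for $\bx_{j-1}$. The noise $Z_j$ is independent of $y_j$ and of the past, so by Markov's inequality $I_j$ has conditional mean at least $p_a(1-4/\lambda)\ge p_a/2$. By \eqref{eq:tails}, outside an event of probability $CT_fe^{-cd}$, every window has at least $p_an/4$ indices with $I_j=1$. For such indices $j\le\ell$, \eqref{eq:gamma} gives $r_j\ge\gamma_R$.

If $\ell\delta\ge2$, then $[1,\ell]$ contains a complete window. On the last one, $q^{\ell-j}\ge q^{2n}\ge e^{-8\beta}$. Hence $\theta_a\ge e^{-8\beta}\gamma_Rp_a/4$.
\end{proof}

\section{Proofs of the main theorems}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the event of Proposition \ref{prop:sgd}, and suppose that the test set is regular. Since the Gram matrix of the means is fixed and invertible, $\|\sum_b\theta_b\mu_b\|\ge c\,\theta_a\ge c_1$ for $\ell\delta\ge2$, where $c_1>0$ is a constant. Choose $T_*\ge2$ and $\lambda_0$ so that $\|z\|\le c_1/2$ when $\ell\delta\ge T_*$ and $\lambda\ge\lambda_0$. Then $\|x_\ell^a\|\ge c_1/2$.

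Let $E$ be either of the two eigenspaces in the theorem. By Proposition \ref{prop:mat},
\[
\dist(x_\ell^a,E)\le\|z\|+\beta^{-1}\max_b\dist(\mu_b,E)\le2e^{-\beta\delta\ell}+C\eta.
\]
Now \eqref{eq:pyth} gives $1-\rho(x_\ell^a,E)\le C(e^{-2\beta\delta\ell}+\lambda^{-1})$.

Proposition \ref{prop:mat} holds for all $\bx$ in the ball at once, so we never used that the test set is independent of the trajectory. If the range of $\ell$ is not empty, then $M\ge1/\delta\ge\alpha d$, and Lemma \ref{lem:reg} lets us use the training set instead.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:span}]
Item (1) is the argument above with $E=S$. For item (2), let $n=\widetilde M$ and expand a block \eqref{eq:blocks} as $A=\sum_y\bar w_y\mu_y^{\otimes2}+D$, where
\[
\bar w_y=\frac1n\sum_{j:\,y_j=y}w_j,\qquad\psi_y=\frac1n\sum_{j:\,y_j=y}w_jZ_j,\qquad D=\sum_y(\psi_y\mu_y^\top+\mu_y\psi_y^\top)+\frac1n\sum_jw_jZ_j^{\otimes2}.
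\]
As $|w_j|\le1$, the last sum has norm at most $\eta^2$. Each $\phi_y$ is Lipschitz, so $|w_j-\phi_y(\bx\mu_y)|\le C\|\bx Z_j\|$ when $y_j=y$. By \eqref{eq:dual} and \eqref{eq:reg},
\begin{equation}\label{eq:cross}
\|\psi_y-\phi_y(\bx\mu_y)\bar Z_y\|\le C\eta^2,\qquad\text{where }\bar Z_y=\frac1n\sum_{j:\,y_j=y}Z_j.
\end{equation}
Given the labels, $\bar Z_y$ is an isotropic Gaussian vector, and \eqref{eq:tails} gives $\|\bar Z_y\|\le2\sqrt{d/(\lambda n)}$ except with probability $e^{-d/2}$. Thus $\|D\|\le C(\lambda^{-1}+\sqrt{d/(\lambda n)})$.

It remains to bound $\|A\|$ from below. The function $\phi_1$ has constant sign, so $|\bar w_1|\ge\gamma_R^2p_1/4$ by \eqref{eq:quiet} and \eqref{eq:gamma}. Let $u\in S$ satisfy $u\cdot\mu_y=\one_{y=1}$ for all $y$. Then $\|u\|\le C$ and $Au=\bar w_1\mu_1+Du$. So $\|A\|\ge c$ if $\lambda_0$ is large.
\end{proof}

\begin{rem}\label{rem:sharp}
With the same $u$, we have $P_{S^\perp}Au=P_{S^\perp}\psi_1+O(\lambda^{-1})$. By \eqref{eq:cross}, this vector has norm at least $c\sqrt{d/(\lambda n)}-C/\lambda$ with high probability. So the second error term in Theorem \ref{thm:span}(2) cannot be dropped.
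\end{rem}

\section{Extension to two-layer networks}\label{sec:xor}

We now prove Theorem \ref{thm:xor}. Lemmas \ref{lem:reg} and \ref{lem:noise} and property \eqref{eq:quiet} apply unchanged to the four components, each of weight $1/4$. In this section $S=\Span(\mu,\nu)$, $W_i^\perp=P_{S^\perp}W_i$, $N=\lfloor T\delta^{-1}\rfloor$ and $\|\bx\|^2=\|W\|_F^2+\|v\|^2$. We fix $\lambda$, large in terms of $T$ and $\kappa$, and let $d\to\infty$. All estimates are made on events of probability $1-o_d(1)$.

\subsection{Preliminary estimates}
Let $\sigma(s)=1/(1+e^{-s})$. Step $j$ of the SGD is
\begin{equation}\label{eq:xor}
W_i\leftarrow qW_i+\delta r_j\chi_{ij}v_iY_j,\qquad v_i\leftarrow qv_i+\delta r_j\chi_{ij}W_i\cdot Y_j,
\end{equation}
where $f_j=v\cdot g(WY_j)$, $r_j=y_j-\sigma(f_j)$ and $\chi_{ij}=\one_{W_i\cdot Y_j>0}$ are evaluated at $\bx_{j-1}$. Also at $\bx_{j-1}$, and with $0/0=0$, set
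\[
\xi_j=|\mu\cdot Z_j|+|\nu\cdot Z_j|+\|WZ_j\|/\|W\|_F,\qquad e_j=\delta\xi_j+\delta^2(1+\xi_j)^2.
\]
Given the past, $\xi_j$ has second moment at most $9/\lambda$. So $\delta\sum_{j\le N}\xi_j$ is at most $3T\lambda^{-1/2}$ plus a martingale of variance $O_T(\delta)$, while $\delta^2\sum_{j\le N}(1+\xi_j)^2$ has mean $O_T(\delta)$. We may therefore assume that
\begin{equation}\label{eq:err}
\sum_{j\le N}e_j=O_T(\eta).
\end{equation}

For a given neuron $i$, we remove the weight decay by setting
\[
(V_\ell,a_\ell,b_\ell)=q^{-\ell}\big(v_i(\ell),\,W_i(\ell)\cdot\mu,\,W_i(\ell)\cdot\nu\big).
\]
The model is invariant under $(\mu,\nu,y,v)\mapsto(\nu,\mu,1-y,-v)$. So any statement about $(V,a,b)$ for neurons with $v_i(0)>0$ holds for $(-V,b,a)$ when $v_i(0)<0$. Item (2) below uses the known balance between the layers of a ReLU network \cite{DHL}, and the resulting preservation of signs (see, e.g., \cite{BPF}).

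\begin{lem}\label{lem:xor}
There is a constant $R$ such that, with probability $1-o_d(1)$, for all $\ell\le N$ and all $i$:
\begin{enumerate}
\item $\|\bx_\ell\|\le R$ and $\frac12\le q^{-\ell}\|W_i^\perp(\ell)\|\le2$.
\item If $v_i(0)>0$, then $V_\ell\ge v_i(0)/2$, $|b_\ell|\le C$ and $0\le V_\ell-|a_\ell|\le C$.
\item At $\bx_\ell$, the vectors $\mu,\nu$ are within $C\eta$ of $E_2(\widehat H_{W_iW_i})$ and $E_2(\widehat G_{W_iW_i})$. The four vectors $g(W\vartheta)$ are within $C\eta$ of $E_4(\widehat H_{vv})$ and $E_4(\widehat G_{vv})$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Since $N=e^{o(d)}$, \eqref{eq:tails} gives $\|Z_j\|^2\le4d/\lambda$ for all $j\le N$. Hence $\delta\|Y_j\|^2\le\beta/2$. Also $r_jf_j\le1$, because $s\sigma(-s)\le1$ for all $s$. Squaring \eqref{eq:xor} and summing over $i$,
\[
\|\bx_j\|^2\le(q^2+\delta^2\|Y_j\|^2)\|\bx_{j-1}\|^2+4q\delta r_jf_j\le(1-\delta\beta/2)\|\bx_{j-1}\|^2+4\delta.
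\]
So $\|\bx_\ell\|^2\le\max\{\|\bx_0\|^2,8/\beta\}\le R^2$. Unrolling \eqref{eq:xor} and applying Lemma \ref{lem:noise} now gives $\|W_i^\perp(\ell)-q^\ell W_i^\perp(0)\|\le C\eta$. The second claim follows, since $\|W_i^\perp(0)\|\to1$ in probability and $q^\ell\ge e^{-2\beta T}$.

(2) Put $h_j=\delta r_j\chi_{ij}/q$. With $(V,a,b)$ evaluated at time $j-1$, the increments at step $j$ are
\begin{equation}\label{eq:incr}
(\Delta V,\Delta a,\Delta b)=h_j\big(a\,\vartheta_j\cdot\mu+b\,\vartheta_j\cdot\nu,\ \ V\vartheta_j\cdot\mu,\ \ V\vartheta_j\cdot\nu\big)+O_T(\delta\xi_j).
\end{equation}
By (1), $V,a,b=O_T(1)$, so the squared increments are $O_T(e_j)$. The main terms cancel in $V\Delta V-a\Delta a-b\Delta b$, and thus $\Delta(V^2-a^2-b^2)=O_T(e_j)$. As $a_0^2,b_0^2\to\kappa^2$ in probability, \eqref{eq:err} gives
\begin{equation}\label{eq:balance}
V_\ell^2-a_\ell^2-b_\ell^2=v_i(0)^2-2\kappa^2+O_T(\eta)\in\big[v_i(0)^2/4,\ C\big].
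\end{equation}
The steps of $V$ are $O_T(\delta+\eta)$, so $V$ cannot change sign. Hence $V_\ell\ge\max\{v_i(0)/2,|a_\ell|\}$.

Next, $\Delta(b^2)=2h_jVb\,\vartheta_j\cdot\nu+O_T(e_j)$. The first term vanishes unless $\vartheta_j=\pm\nu$ and $W_i\cdot Y_j>0$. In that case $h_j<0$, and
\[
b\,\vartheta_j\cdot\nu=q^{1-j}W_i\cdot\vartheta_j\ge-q^{1-j}|W_i\cdot Z_j|\ge-C_T\xi_j.
\]
So $\Delta(b^2)\le C_Te_j$ always, and $b_\ell^2\le\kappa^2+O_T(\eta)\le C$. By \eqref{eq:balance}, $(V_\ell-|a_\ell|)^2\le V_\ell^2-a_\ell^2\le C$.

(3) Here $j$ runs over the $n=\widetilde M$ test samples, which we may assume regular. They are independent of the trajectory and $W_i\ne0$, so almost surely no $W_i\cdot Y_j$ vanishes. The $vv$ and $W_iW_i$ blocks are then
\[
\frac1n\sum_jw_j\,g(WY_j)^{\otimes2}\qquad\text{and}\qquad\frac{v_i^2}n\sum_jw_j\one_{W_i\cdot Y_j>0}\,Y_j^{\otimes2},
\]
with $w_j=\sigma'(f)$ for $\widehat H$ and $w_j=(y_j-\sigma(f))^2$ for $\widehat G$, where $f=v\cdot g(WY_j)$. A sample that is quiet for $W$ has $|f|\le2R^2$, and so $w_j\ge\gamma^2$ with $\gamma=\sigma(-2R^2)$.

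For the $vv$ blocks, apply Lemma \ref{lem:spec} with $k=4$, $s_j=g(W\vartheta_j)$ and $z_j=g(WY_j)-s_j$. Since $\|z_j\|\le\|WZ_j\|$ we can take $\zeta=R\eta$, and by \eqref{eq:quiet} we can take $\omega=\gamma^2/16$.

For the $W_iW_i$ blocks, the factor $v_i^2$ is nonzero by (2) and can be dropped. Condition on the trajectory, and fix $\ell$, $i$ and a label. By the symmetry $Y\mapsto-Y$, a test sample has this label, has $W_i\cdot Y>0$, and is quiet, with probability at least $1/4-1/\lambda\ge1/8$. By \eqref{eq:tails} and a union bound, at least $n/16$ samples do so, for every $\ell\le N$, every $i$ and both labels. Apply Lemma \ref{lem:spec} with $k=2$, $s_j=\vartheta_j$, $z_j=Z_j$ and $\omega=\gamma^2/16$.
\end{proof}

\subsection{Alignment from a tilted start}

\begin{proof}[Proof of Theorem \ref{thm:xor}(1)]
Consider a neuron with $v_i(0)>0$. Replacing $\mu$ by $-\mu$ if needed, we may assume $a_0\ge3\kappa/4$. We claim that if $a_{j-1}\ge\kappa/2$, then
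\begin{equation}\label{eq:growth}
\Delta a\ge c_2\delta\one_{\vartheta_j=\mu}-C_{T,\kappa}\,e_j,\qquad\text{where }c_2=\gamma v_i(0)/2.
\end{equation}
Suppose first that $\xi_j<\min\{1,e^{-2\beta T}\kappa/(2R)\}$. Then the sample is quiet and $|W_i\cdot Z_j|<W_i\cdot\mu$. So $h_j\ge\gamma\delta$ if $\vartheta_j=\mu$, and $h_j=0$ if $\vartheta_j=-\mu$. The claim then follows from \eqref{eq:incr}. For larger $\xi_j$ we have $\delta=O_{T,\kappa}(e_j)$, so $\Delta a$ and $c_2\delta$ are both $O_{T,\kappa}(e_j)$, and the claim holds again.

By \eqref{eq:err}, the errors in \eqref{eq:growth} sum to at most $\kappa/4$ when $\lambda$ is large. Induction gives
\[
a_\ell\ge\kappa/2+c_2\delta\,\#\{j\le\ell:\vartheta_j=\mu\}.
\]
If $\ell\delta\ge2$, complete windows cover at least half of $[1,\ell]$. They are regular, so the count is at least $\ell/16$. By Lemma \ref{lem:xor}(2) and symmetry, both $\|W_i\|$ and $|v_i|$ are then at least $c\,q^\ell\ell\delta$, for every $i$.

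On the other hand, $\|W_i^\perp\|\le2q^\ell$. Lemma \ref{lem:xor}(2) also gives $v_i=|W_i\cdot\mu|-|W_i\cdot\nu|+O(q^\ell)$ for either sign of $v_i(0)$, that is,
\[
v=g(W\mu)+g(-W\mu)-g(W\nu)-g(-W\nu)+O(q^\ell).
\]
By Lemma \ref{lem:xor}(3), the vectors $W_i$ and $v$ are within $C(q^\ell+\eta)$ of their eigenspaces. Take $\lambda$ so large that $\eta\le e^{-2\beta T}\le q^\ell$, and apply \eqref{eq:pyth}.
\end{proof}

\subsection{No alignment from an isotropic start}
The obstruction is of the kind studied in \cite{BGJ21}: the overlaps start at size $d^{-1/2}$, and their drift vanishes at zero.

\begin{proof}[Proof of Theorem \ref{thm:xor}(2)]
Let $m=W\mu\in\R^K$. Condition on a state that satisfies Lemma \ref{lem:xor}(1), and write the next sample as $Y=s\mu+Y'$ with $Y'\perp\mu$. The update is
\[
m\leftarrow qm+\delta s\,\Phi(WY'+sm),\qquad\text{where }\Phi_i(z)=\big(y-\sigma(v\cdot g(z))\big)v_i\one_{z_i>0}.
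\]
The law of $(y,Y',s)$ is invariant under $s\mapsto-s$, so $\E[s\,\Phi(WY')]=0$. Moreover $\|\Phi\|\le R$, and
\[
|\Phi_i(WY'+sm)-\Phi_i(WY')|\le R^2|s|\|m\|+R\,\one\{|W_i\cdot Y'|\le|s|\|m\|\}.
\]
Given $\vartheta$ and $P_SZ$, which determine $s$, the variable $W_i\cdot Y'$ is Gaussian with variance $\|W_i^\perp\|^2/\lambda\ge e^{-4\beta T}/(4\lambda)$. So the indicator has conditional mean at most $C_{T,\lambda}|s|\|m\|$. Since $\E s^2\le2$, we get $\|\E[s\,\Phi(WY'+sm)]\|\le C_{T,\lambda}\|m\|$.

Let $\tau$ be the first time at which Lemma \ref{lem:xor}(1) fails, and put $u_j=\E[\|m_j\|^2\one_{\tau\ge j}]$. We have shown that
\[
u_j\le(1+C_{T,\lambda}\delta)u_{j-1}+2R^2\delta^2,\qquad u_0=K/d.
\]
Hence $u_N=O_{T,\lambda}(1/d)$. Since $\bP(\tau>N)\to1$, it follows that $W(N)\mu\to0$ in probability, and likewise $W(N)\nu\to0$. As $\|W_i(N)\|\ge e^{-2\beta T}/2$, we obtain $\rho(W_i(N),S)\to0$.

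Finally, let $E$ be either first-layer eigenspace. Both $E$ and $S$ are two-dimensional, so
\[
\|P_EP_{S^\perp}\|_F^2=2-\Tr(P_EP_S)=\dist(\mu,E)^2+\dist(\nu,E)^2\le C\eta^2
\]
by Lemma \ref{lem:xor}(3). Therefore $\rho(W_i,E)\le\rho(W_i,S)+C\eta\le C\lambda^{-1/2}$ with probability $1-o_d(1)$.
\end{proof}

\end{document}
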